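# A Game of Coins: Optimal Violation under Every Audit in Adversarial CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Violation in Constrained Markov Decision Processes (CMDPs) is usually measured either with unlimited cancellation across episodes or with none. We study every measure in between, under bandit feedback and $\widetilde{\mathcal O}(\sqrt T)$ regret. An *audit* is any monotone Lipschitz function of the episodic constraint values. Against oblivious adversaries, the optimal score on a convex audit is its expected score on fair coin flips, up to an additive $\widetilde{\mathcal O}(T^{5/6})$. Against adaptive adversaries, we determine the optimal score on every audit up to $\widetilde{\mathcal O}(\sqrt T)$. It is the largest expected score of the forecasts that an insider can make about fair coins. The two answers differ: a reflected queue of capacity $Q$ must overflow at rate $1/(2Q+2)$ in the first regime, and at rate $(2-o(1))/Q$ in the second. One Slater-free, projection-free policy optimization algorithm attains both rates. The adversary that quadruples the overflow runs a hidden reflected queue of its own.

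## 1 Introduction

A learner in an online CMDP tries to keep its regret and its constraint violation small over $T$ episodes (Efroni et al., 2020). *Weak violation* lets any safe episode compensate for any unsafe one, whereas *strong violation* allows no compensation. Many requirements lie between the two. A budget may be settled monthly, a battery stores only a bounded surplus, and an inspector may examine any one of many sets of episodes.

With adversarial constraints and exact *full feedback*, these distinctions hardly matter, since even the strong violation can be $\widetilde{\mathcal O}(\sqrt T)$ (Sinha & Vaze, 2024; Yu et al., 2026). They do matter under partial information. For convex optimization with noisy constraint values, Aggarwal (2026) bounds the worst overspend on an interval by $\mathcal O(\sqrt{T\log T})$ and shows that regret and strong violation cannot both be sublinear.

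For CMDPs with *bandit feedback*, Anonymous (2027) gives two Policy Optimization (PO) methods. FIRE handles stochastic constraints by switching its penalty on and off with a predictable *gate*. ICE handles adversarial constraints with a *reflected queue*. It has $\widetilde{\mathcal O}(T^{3/4})$ regret and weak violation, or $\widetilde{\mathcal O}(\sqrt T)$ if the regret is non-negative on every prefix. That work also shows that a bounded reflected queue does not certify small strong violation.

**Table 1:** Our results (boldfaced) and the closest work on adversarial constraints. The sign $\pm$ denotes matching upper and lower bounds. Rad and Ins are defined in Sections 2.2 and 5.

| Work | Setting | Measure | Regret | Violation |
|---|---|---|---|---|
| Yu et al. (2026) | Linear CMDP, full feedback | Strong | $\widetilde{\mathcal O}(\sqrt T)$ | $\widetilde{\mathcal O}(\sqrt T)$ |
| Aggarwal (2026) | Convex, noisy values | Worst interval | $\mathcal O(\sqrt T)$ | $\Theta(\sqrt{T\log T})$ |
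| Aggarwal (2026) | Convex, noisy values | Strong | $o(T)$ | $\Omega(T)$ |
| ICE (Anonymous, 2027) | CMDP, bandit, oblivious | Weak | $\widetilde{\mathcal O}(T^{3/4})$ | $\widetilde{\mathcal O}(T^{3/4})$ |
| **THAW** | **CMDP, bandit, oblivious** | **Any convex audit** | $\widetilde{\mathcal O}(\sqrt T)$ | $\mathrm{Rad}(\Phi)\pm\widetilde{\mathcal O}(T^{5/6})$ |
| **THAW** | **CMDP, bandit, adaptive** | **Any audit** | $\widetilde{\mathcal O}(\sqrt T)$ | $\mathrm{Ins}(\Phi)\pm\widetilde{\mathcal O}(\sqrt T)$ |

**Our Contributions:** The limitation of one queue suggests a question about all learners: *"Which measures of violation can be controlled from bandit feedback, and at exactly what level?"*

- We show that an arbitrary predictable gate can be enforced against adversarial constraints with $\widetilde{\mathcal O}(\sqrt T)$ regret (Section 3). This reduces every audit to a prediction problem about one scalar sequence.
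- Against oblivious adversaries, fair coins give the optimal score on convex audits, with leading constant one (Section 4). For the worst violation over a family of sets of episodes, the optimum is the family's Rademacher complexity, up to a factor of three and an additive $\widetilde{\mathcal O}(\sqrt T)$.
- Against adaptive adversaries, we find the optimal score on every audit, convex or not (Section 5.1). Its leading term does not depend on the states, actions, or transitions.
- We compute both answers for the overflow of a bounded reflected queue. Adaptivity costs a factor that tends to four (Section 5.2).

Appendix A discusses related work and credits the tools we borrow. Appendices B–E contain the proofs.

## 2 Problem Setting

We write $[n]=\{1,\dots,n\}$, $[z]^+=\max(0,z)$, and $u_{<t}=(u_1,\dots,u_{t-1})$, and we assume $T\ge2$. The vector $\xi$ is always uniform on $\{\pm1\}^T$. The notation $\widetilde{\mathcal O}$ hides logarithms and any undisplayed polynomial factors in the size of the CMDP.

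**Constrained Markov Decision Process:** We consider a layered CMDP with horizon $H$, states $X$, actions $A$, and unknown transitions, and we let $d=|X||A|$. A policy $\pi$ has an occupancy measure $q^\pi\in[0,1]^d$ of mass $H$. Its value for a vector $f$ is $\langle q^\pi,f\rangle$.

**Learning Protocol:** In episode $t$, the learner picks $\pi_t$, with occupancy $q_t$. Simultaneously, the adversary picks a distribution for the loss and cost vectors $(\ell_t,c_t)\in[0,1]^d\times[-1,1]^d$, with mean $(\bar\ell_t,\bar c_t)$. The vectors are drawn, the policy is executed, and only the visited coordinates are revealed.

We assume that some policy, fixed before the interaction, has an occupancy $q^\star$ with $\langle q^\star,\bar c_t\rangle\le0$ for all $t$. No margin is required. For any such comparator, the regret and the normalized constraint values are
$$\mathfrak R_T=\sum_{t=1}^T\langle q_t-q^\star,\bar\ell_t\rangle,\qquad v_t=\frac{\langle q_t,\bar c_t\rangle}{H}\in[-1,1].$$

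### 2.1 Oblivious and Adaptive Regimes

An *oblivious* adversary fixes all $T$ distributions in advance, and the draws are independent. An *adaptive* adversary may randomize and may use everything that happened in earlier episodes. An instance is *noiseless* if the distributions are point masses. The adversarial regime of Anonymous (2027) is the noiseless oblivious case.

### 2.2 Audits

An *audit* is a function $\Phi:\mathbb R^T\to\mathbb R$ such that, for all $u,u'$,
$$\Phi(u)-\Phi(u')\le\sum_{t=1}^T[u_t-u'_t]^+.\tag{1}$$
Equivalently, $\Phi$ is non-decreasing and 1-Lipschitz in each coordinate. The learner's score is $\Phi(v)$, and the expected score of fair coins is
$$\mathrm{Rad}(\Phi):=\mathbb E\,\Phi(\xi).$$

A non-empty family $\mathcal S$ of subsets of $[T]$ defines the *set audit* $\Phi(u)=\max_{S\in\mathcal S}\sum_{t\in S}u_t$. It is convex and positively homogeneous, and $\mathrm{Rad}(\Phi)$ is the Rademacher complexity of $\mathcal S$. Up to the factor $H$, set audits include:

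- weak violation, where $\mathcal S=\{\emptyset,[T]\}$ and $\mathrm{Rad}=\Theta(\sqrt T)$;
- the peak of the reflected queue, where $\mathcal S$ consists of all intervals and $\mathrm{Rad}=\Theta(\sqrt T)$;
- settlement every $n$ episodes, where $\mathcal S$ consists of all unions of the $T/n$ periods and $\mathrm{Rad}\sim T/\sqrt{2\pi n}$ as $n\to\infty$;
- strong violation, where $\mathcal S$ consists of all subsets and $\mathrm{Rad}=T/2$.

## 3 Proposed Methodology

Our method is the ***T**hresholded **H**indsight-**A**udit **W**rapper (THAW)*. Like FIRE and ICE, it passes normalized surrogate losses to `PO-DB` (Luo et al., 2021) and never projects onto occupancy measures.

**Cost Signal and Gate:** Let $g_t\in[-H,H]$ be the cost of the observed trajectory. The *raw signal* is $y_t=g_t/H$. The *rounded signal*, which is our default, is a random sign $y_t$ with mean $g_t/H$. A *gate* is any rule that selects $b_t\in[0,1]$ before episode $t$.

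Let $\mathcal F_t$ contain everything up to the moment when $\pi_t$, $b_t$, and the adversary's distribution are fixed. Both signals satisfy $\mathbb E[y_t\mid\mathcal F_t]=v_t$.

**Base Optimizer:** We run `PO-DB` with confidence $\varepsilon=1/(13T^3)$ and use the following guarantee.

**Proposition 3.1** (Luo et al., 2021, in the form of Anonymous, 2027, Proposition 3.1)**.** *Let each loss $f_i\in[0,1]^d$ be fixed before its trajectory, possibly depending on the past. There is an explicit*
$$R_{\rm PO}=\widetilde{\mathcal O}\big(H^{1.5}|X|^2\sqrt{|A|T}+H^4+H|X|^{2.5}|A|\big)$$
*such that, for any fixed $\pi$ and $n\le T$, a fresh copy of `PO-DB` has $\sum_{i\le n}\langle q_i-q^\pi,f_i\rangle\le R_{\rm PO}$ with probability at least $1-8\varepsilon$, conditionally on its starting history.*

**Stages, Queue, and Surrogate Loss:** We set
$$E=3R_{\rm PO}/H+6\sqrt{2T\log(1/\varepsilon)},\qquad \tau=5E,\qquad \Gamma=(\tau+1)(2+\log_2T)+1=\widetilde{\mathcal O}(\sqrt T).$$
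Stage $r=0,1,\dots$ starts with a fresh copy of `PO-DB` and an empty queue $\zeta=0$. In each of its episodes, THAW does the following.

1. It obtains $\pi_t$ from the copy and $b_t$ from the gate, and sets $w_t=2^rb_t\zeta/\tau\in[0,2^r]$.
2. It executes $\pi_t$. With $s_t=\ell_t+w_tc_t$, it feeds the visited coordinates of $(s_t+2^r\mathbf 1)/(3\cdot2^r)\in[0,1]^d$ to the copy.
3. It updates $\zeta\leftarrow[\zeta+b_ty_t]^+$. If $\zeta\ge\tau$, the stage is complete.

**Lemma 3.2** (Enforcing a Gate)**.** *For every gate, either signal, and every instance, with probability at least $1-1/T$, THAW uses at most $2+\log_2T$ stages and satisfies $\mathfrak R_T\le H\tau$ and $\sum_tb_ty_t\le\Gamma-1$. Consequently,*
$$\mathbb E\,\mathfrak R_T\le H\Gamma,\qquad \mathbb E\sum_{t=1}^Tb_ty_t\le\Gamma.\tag{2}$$

The proof is in Appendix C. Taking $b_t\equiv1$ and applying Azuma's inequality gives $\widetilde{\mathcal O}(\sqrt T)$ regret and weak violation without ICE's prefix condition.

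**Why empty the queue?** The optimizer's regret scales with the largest multiplier, whereas the drift of a persistent queue pays only according to its final value. A completed stage ends with its queue at its peak, so the drift exceeds the optimizer's regret and the stage has negative regret. Since the scale doubles, the completed stages together pay for the unfinished one.

## 4 Fair Coins: For the Oblivious Regime

The proofs for this section are in Appendix D.

### 4.1 The Coin Gate

For an audit $\Phi$, we define
$$\beta_t(u_{<t})=\tfrac12\,\mathbb E\big[\Phi(u_{<t},1,\xi_{>t})-\Phi(u_{<t},-1,\xi_{>t})\big]\in[0,1].$$
This is the classical predictor of Cover (1965), and the next lemma is its standard guarantee.

**Lemma 4.1.** *If $\Phi$ is convex, then $\Phi(u)\le\mathrm{Rad}(\Phi)+\sum_t\beta_t(u_{<t})u_t$ for all $u\in[-1,1]^T$. In particular, $\mathbb E\,\Phi(u)\le\mathrm{Rad}(\Phi)$ for every martingale-difference sequence $u$ in $[-1,1]^T$.*

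The *coin gate* estimates $\beta_t(y_{<t})$ from one fresh draw of $\xi_{>t}$. It needs two evaluations of $\Phi$ per episode.

### 4.2 Bounding the Audit

Lemmas 3.2 and 4.1 control $\Phi(y)$, but the learner is scored on $\Phi(v)$. Jensen's inequality does not bridge the two, because later values depend on earlier signals. Section 5.2 shows that this obstacle is real. Against an oblivious adversary, however, the dependence can only pass through the policy, which moves slowly.

**Lemma 4.2** (Signal-to-Value Bridge)**.** *For THAW with the rounded signal and any gate, every oblivious instance and every convex audit satisfy*
$$\mathbb E\,\Phi(v)\le\mathbb E\,\Phi(y)+\Delta,\qquad \Delta=\widetilde{\mathcal O}\big((dH^2)^{1/3}T^{5/6}\big).$$

**Theorem 4.3** (Coin-Gate Bounds)**.** *Let $\Phi$ be a convex audit. THAW with the coin gate has $\mathbb E\,\mathfrak R_T\le H\Gamma$, and the following hold.*

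1. *On every oblivious instance, $\mathbb E\,\Phi(v)\le\mathrm{Rad}(\Phi)+\Gamma+\Delta$.*
2. *On every instance, $\Phi(\mathbb Ev)\le\mathrm{Rad}(\Phi)+\Gamma$. For a set audit, also $\mathbb E\,\Phi(v)\le3\,\mathrm{Rad}(\Phi)+\Gamma$.*
3. *Suppose THAW uses the raw signal and plays a deterministic policy sampled from $\pi_t$. On every noiseless instance with deterministic transitions, $\mathbb E\,\Phi(v)\le\mathrm{Rad}(\Phi)+\Gamma$.*

For a set audit, $\Phi(\mathbb Ev)$ is the score given by an inspector who knows the instance and secretly chooses the set before the interaction.

### 4.3 Optimality: No Learner Beats the Coins

**Theorem 4.4** (Oblivious Lower Bounds)**.** *Fix a convex audit, a horizon $H$, and a learner.*

1. *There are noiseless oblivious instances $\nu_0,\nu_1$ with three actions, known deterministic transitions, and a strictly feasible policy, such that*
$$\tfrac2H\,\mathbb E_{\nu_0}\mathfrak R_T+\Phi(\mathbb E_{\nu_1}v)\ge\mathrm{Rad}(\Phi).$$
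*The same holds with $\mathbb E_{\nu_1}\Phi(v)$ in place of $\Phi(\mathbb E_{\nu_1}v)$.*
2. *For every $K\ge3$, some noiseless oblivious instance with $K$ actions and zero losses has $\mathbb E\,\Phi(v)\ge\mathbb E\,\Phi\big((1-2/K)^2\xi\big)$.*

Hence, a set audit can be made sublinear if and only if its Rademacher complexity is sublinear. This remains true under Slater's condition, and also when regret is ignored.

In particular, three actions force strong violation at least $HT/18$. The $\widetilde{\mathcal O}(\sqrt T)$ bandit guarantee announced by Roy & Das (2026) therefore cannot hold under the definitions of Section 2 without a further assumption.

## 5 Insiders: An Extension to the Adaptive Regime

The proofs for this section are in Appendix E. A *forecast law* is a distribution of $(\mu,y)\in[-1,1]^T\times\{\pm1\}^T$ such that
$$\mathbb E[y_t\mid\mu_{\le t},y_{<t}]=\mu_t\quad\text{for all }t.$$
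It is *fair* if $y$ is uniform on $\{\pm1\}^T$. An outsider then sees fair coins, while an insider holds the correct forecasts $\mu_t$. We define
$$\mathrm{Ins}(\Phi):=\max_{\text{fair forecast laws}}\mathbb E\,\Phi(\mu).$$

### 5.1 The Optimal Score of Every Audit

**Theorem 5.1** (Adaptive Characterization)**.** *For every audit $\Phi$, there is a gate with which THAW satisfies, on every adaptive instance,*
$$\mathbb E\,\mathfrak R_T\le H\Gamma,\qquad \mathbb E\,\Phi(v)\le\mathrm{Ins}(\Phi)+\Gamma.$$
*Conversely, for every $H$, there are an i.i.d. instance $\nu_0$ and an adaptive instance $\nu_1$, each with two actions and a strictly feasible policy, on which every learner has*
$$\tfrac2H\,\mathbb E_{\nu_0}\mathfrak R_T+\mathbb E_{\nu_1}\Phi(v)\ge\mathrm{Ins}(\Phi).$$

An insider who knows every coin has $\mu=y$ and scores $\mathrm{Rad}(\Phi)$. Even on a convex audit, an insider who knows less can score more.

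**Proposition 5.2.** *Every set audit satisfies $\mathrm{Rad}(\Phi)\le\mathrm{Ins}(\Phi)\le3\,\mathrm{Rad}(\Phi)$. For settlement every $n$ episodes, $\mathrm{Ins}(\Phi)\ge(2-\mathcal O(n^{-1/6}))\,\mathrm{Rad}(\Phi)$.*

### 5.2 How Much Must a Reflected Queue Overflow?

We give the reflected queue a capacity $Q\ge0$ and charge for what spills over:
$$z_0=0,\qquad z_t=\min\{Q,[z_{t-1}+u_t]^+\},\qquad \mathrm{Ov}_Q(u)=\sum_{t=1}^T[z_{t-1}+u_t-Q]^+.$$
This is a convex audit (Lemma E.1). It equals the strong violation at $Q=0$, and it vanishes exactly when the uncapped queue never exceeds $Q$.

Here the gate is explicit. For each integer $0\le Q\le\sqrt T$, we run this queue on the signs $y$ and use its fill level,
$$b^Q_t=\frac{z_{t-1}+1/2}{Q+1}.\tag{3}$$
THAW receives the exponentially weighted average of these gates, with gains $b^Q_ty_t$.

**Theorem 5.3** (Optimal Overflow)**.** *This single algorithm has $\mathbb E\,\mathfrak R_T\le H\Gamma$. For every integer $0\le Q\le\sqrt T$, it satisfies*
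$$\mathbb E\,\mathrm{Ov}_Q(v)\le\begin{cases}\dfrac{T}{2(Q+1)}+\widetilde{\mathcal O}(T^{5/6})&\text{on oblivious instances,}\\[2mm] \dfrac{2T}{Q}+\widetilde{\mathcal O}(\sqrt T)&\text{on adaptive instances, if }Q\ge1.\end{cases}$$
*Conversely, every learner with expected regret at most $HR$ on all oblivious instances has*
$$\mathbb E\,\mathrm{Ov}_Q(v)\ge\begin{cases}\dfrac{T}{2(Q+1)}-\dfrac Q2-2R&\text{on some oblivious instance,}\\[2mm] (2-25Q^{-1/3})\dfrac TQ-6Q-2R&\text{on some adaptive instance, if }Q\ge1.\end{cases}$$

Thus, when $Q\to\infty$ and $Q\le T^{1/6-c}$ for a fixed $c>0$, adaptivity multiplies the optimal overflow by $4+o(1)$.

The adaptive adversary runs a smaller, hidden reflected queue. It charges $+1$ when that queue is empty, $-1$ when it is full, and a fair coin otherwise. The observed costs are exactly fair coins, yet the partial sums of their conditional means move twice as far as a simple random walk.

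Random transitions can replace the cost noise in this construction, at the price of a factor $(1-1/H)^2$ (Remark E.3). When both sources of randomness are absent, Theorem 4.3(3) shows that the gap disappears.

## 6 Conclusion

At $\widetilde{\mathcal O}(\sqrt T)$ regret, the optimal violation in an adversarial bandit CMDP reduces to a question about fair coins. An oblivious adversary can force the score of the coins, and an adaptive one can force the score of an insider's forecasts. THAW matches both.

Three points remain open. First, with noise or random transitions, we identify the oblivious constant for $\mathbb E\,\Phi(v)$ only when $\mathrm{Rad}(\Phi)$ dominates the $T^{5/6}$ remainder. Below that level, set audits are determined up to a factor of three. Second, the gate of Theorem 5.1 comes from a minimax argument and need not be efficient for a general audit. Third, the largest ratio $\mathrm{Ins}/\mathrm{Rad}$ over set audits is only located in $[2,3]$.

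## A More Related Works

### A.1 Online Learning with Constraints

Aggarwal (2026) is the closest work on the limits of partial constraint feedback. It treats the terminal, worst-interval, and strong violations. Its linear lower bound makes a random constraint look like observation noise. Our two-instance lower bounds use the same principle, with the safe and risky actions of Anonymous (2027, Theorem 4.4).

The gate, the reflected queue, and the restarts of `PO-DB` on doubling scales come from Anonymous (2027). Bounding an exponentially growing penalty through the trivial lower bound on regret follows Sinha & Vaze (2024). Guarantees on prescribed subsequences were studied for regret by Blum & Mansour (2007), and for long-term constraints with observed outcomes by Bechavod et al. (2025).

### A.2 Prediction and Queueing

The link between Rademacher averages and prediction with static experts is classical (Cover, 1965; Cesa-Bianchi & Lugosi, 2006, Chapter 8). Sampling the future signs is the random playout of Rakhlin et al. (2012). Lemma 4.2 combines bracketing with the description-length principle of Dwork et al. (2015).

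The interval formula for the overflow is a standard property of two-sided reflection. The fairness of the hidden queue's output is a finite analogue of Burke's (1956) theorem, also known from the box-ball system with a finite carrier (Croydon & Sasada, 2020). Insiders whose activity looks like pure noise go back to Kyle (1985). We prove the queueing facts that we need below.

## B Revisiting the PO-DB Base Optimizer

`PO-DB` uses the update
$$\pi_{t+1}(a\mid x)\propto\pi_t(a\mid x)\exp\big(-\eta[\widehat G_t(x,a)-B_t(x,a)]\big),\qquad \eta\le(dHT)^{-1/2}.$$
We use three of its properties (Anonymous, 2027, Appendix C.2.1).

- The estimate $\widehat G_t\ge0$ vanishes off the trajectory. On the trajectory, it is at most $H/(\bar q_t(x,a)+\gamma)$, where $\gamma>0$ and $\bar q_t$ is an upper confidence occupancy.
- The bonus satisfies $0\le B_t\le12H^2$, and $\eta|\widehat G_t-B_t|\le1/2$.
- With probability at least $1-4\varepsilon$, we have $\bar q_t\ge q_t$ throughout a copy's run.

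**Lemma B.1** (Stability)**.** *On the last event, consecutive policies of a copy satisfy $\|q_{t+1}-q_t\|_1\le39H^3/\sqrt T$.*

*Proof.* Let $\tilde\pi$ be the unnormalized update at a state $x$. Normalization moves it by $|1-\|\tilde\pi\|_1|\le\|\tilde\pi-\pi_t(\cdot\mid x)\|_1$. Since $|e^z-1|\le\frac32|z|$ for $|z|\le\frac12$,
$$\|\pi_{t+1}(\cdot\mid x)-\pi_t(\cdot\mid x)\|_1\le3\eta\sum_a\pi_t(a\mid x)\big[\widehat G_t(x,a)+B_t(x,a)\big].$$
For $f\in[-1,1]^d$, all action values are bounded by $H$. The performance-difference identity therefore gives
$$\langle q_{t+1}-q_t,f\rangle\le3\eta H\sum_{x,a}q_t(x,a)\big[\widehat G_t(x,a)+B_t(x,a)\big]\le3\eta H(H^2+12H^3).$$
We maximize over $f$ and use $d\ge H$. ∎

## C Proof of Lemma 3.2

**The good event.** Let $I_r$ be the set of episodes in stage $r$, and let $\mathfrak R^{(r)}$ be their regret. For the analysis, we continue each stopped copy with zero losses. We apply Proposition 3.1 to all $T^2$ pairs of a stage index and a prefix length, and only then insert the realized lengths. The shift in the normalization cancels because occupancies have equal mass. Thus, outside probability $8T^2\varepsilon$,
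$$\sum_{t\in I_r}\langle q_t-q^\star,s_t\rangle\le3\cdot2^rR_{\rm PO}\quad\text{for all }r.$$

Next, we define
$$D_t=\langle q_t-q^\star,\bar\ell_t-\ell_t\rangle+w_t\big(Hy_t-\langle q_t,c_t\rangle+\langle q^\star,c_t-\bar c_t\rangle\big).$$
We have $\mathbb E[D_t\mid\mathcal F_t]=0$, and $|D_t|\le6H2^r$ on the $\mathcal F_t$-measurable event $\{t\in I_r\}$. By Azuma's inequality, outside probability $T\varepsilon$,
$$\sum_{t\in I_r}D_t\le6H2^r\sqrt{2T\log(1/\varepsilon)}\quad\text{for all }r.$$
We also include the event of Lemma B.1 for every copy. The total failure probability is at most $13T^2\varepsilon=1/T$.

**One stage.** Feasibility of $q^\star$ and $w_t\ge0$ give
$$\langle q_t-q^\star,\bar\ell_t\rangle+Hw_ty_t=\langle q_t-q^\star,s_t\rangle+D_t+w_t\langle q^\star,\bar c_t\rangle\le\langle q_t-q^\star,s_t\rangle+D_t.$$
Summing yields $\mathfrak R^{(r)}+H\sum_{t\in I_r}w_ty_t\le2^rHE$.

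Each queue update raises $\zeta^2$ by at most $2\zeta b_ty_t+1$. If $\zeta^{(r)}$ is the final queue of the stage, then $\sum_{t\in I_r}w_ty_t\ge2^r((\zeta^{(r)})^2-T)/(2\tau)$. Since $\tau=5E$ and $E^2\ge T$,
$$\mathfrak R^{(r)}\le2^rH\Big(1.1E-\frac{(\zeta^{(r)})^2}{10E}\Big).$$
Hence, every stage has $\mathfrak R^{(r)}\le1.1\cdot2^rHE$, and every completed stage has $\mathfrak R^{(r)}\le-1.1\cdot2^rHE$.

**Summing the stages.** If $n$ stages are completed, then
$$\mathfrak R_T\le1.1HE\Big(2^n-\sum_{r<n}2^r\Big)\le H\tau.$$
Because $\mathfrak R^{(r)}\ge-HT$, a completed stage has $2^r\le T$. There are thus at most $2+\log_2T$ stages. Within each, $\sum_{t\in I_r}b_ty_t\le\zeta^{(r)}\le\tau+1$, which gives $\sum_tb_ty_t\le\Gamma-1$.

Finally, $\mathfrak R_T\le HT$ and $\sum_tb_ty_t\le T$ on every path, so Equation 2 follows. ∎

## D Omitted Details for the Oblivious Regime

### D.1 Proof of Lemma 4.1

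Let $F_t(u_{\le t})=\mathbb E\,\Phi(u_{\le t},\xi_{>t})$, so that $F_0=\mathrm{Rad}(\Phi)$ and $F_T=\Phi$. A convex function on $[-1,1]$ lies below its chord. Hence,
$$F_t(u_{\le t})\le F_{t-1}(u_{<t})+\beta_t(u_{<t})u_t.$$
Summing over $t$ proves the first claim, and taking expectations proves the second. ∎

### D.2 Proof of Lemma 4.2

**A common source of randomness.** Using auxiliary randomness, we draw $U_t$ uniformly from $[-1,v_t]$ if $y_t=1$, and from $(v_t,1]$ otherwise. Since $\Pr(y_t=1\mid\mathcal F_t)=(1+v_t)/2$, the variable $U_t$ is uniform on $[-1,1]$ given $\mathcal F_t$ and $U_{<t}$. Thus, the $U_t$ are i.i.d.

For $u\in[-1,1]^T$, let $Y_t(u)=2\cdot\mathbf 1\{U_t\le u_t\}-1$. The map $Y$ is monotone, and $y=Y(v)$.

For deterministic $u$, Jensen's inequality gives $\mathbb E\,\Phi(Y(u))\ge\Phi(u)$. Changing one $U_t$ changes $\Phi(Y(u))$ by at most $2$. By the bounded-differences inequality, $\Phi(Y(u))$ is sub-Gaussian with variance proxy $T$. Therefore, every finite deterministic set $\mathcal N\subset[-1,1]^T$ satisfies
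$$\mathbb E\max_{u\in\mathcal N}\big[\Phi(u)-\Phi(Y(u))\big]^+\le\sqrt{2T\log(1+|\mathcal N|)}.\tag{4}$$

**Approximating the values from below.** On the good event of Appendix C, Lemma B.1 and the bound on the number of stages give
$$\frac1H\sum_{t<T}\|q_{t+1}-q_t\|_1\le L:=39H^2\sqrt T+2(2+\log_2T).$$
We set $\kappa=(dL/T)^{1/3}\ge T^{-1/3}$. If $\kappa>1$, the lemma follows from $\Phi(v)-\Phi(y)\le2T$. We therefore assume $\kappa\le1$.

We split $[T]$ into pieces, starting a new piece whenever $q_t$ is farther than $\kappa H$ in $\ell_1$ from the first occupancy of the current piece. There are at most $1+L/\kappa$ pieces. On each piece, we divide its first occupancy by $H$ and round every coordinate down to a multiple of $\kappa/d$. Calling the result $\tilde q$, we set
$$u_t=\max\{-1,\langle\tilde q,\bar c_t\rangle-2\kappa\}.$$
Then $v_t-4\kappa\le u_t\le v_t$.

Each piece is described by its start time and its $\tilde q$, for which there are at most $T(1+d/\kappa)^d$ choices. Because the adversary is oblivious, the $\bar c_t$ are deterministic. Hence, $u$ belongs to a deterministic set $\mathcal N\subset[-1,1]^T$ with $\log(1+|\mathcal N|)=\mathcal O\big((dL/\kappa)\log(dT)\big)$.

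**Conclusion.** Equation 1 gives $\Phi(v)\le\Phi(u)+4\kappa T$ and $\Phi(Y(u))\le\Phi(y)$. The complement of the good event contributes at most $2$ in expectation. By Equation 4,
$$\mathbb E[\Phi(v)-\Phi(y)]\le4\kappa T+\mathcal O\Big(\sqrt{TdL\log(dT)/\kappa}\Big)+2=\widetilde{\mathcal O}\big((dL)^{1/3}T^{2/3}\big).$$
Substituting $L$ completes the proof. ∎

### D.3 Proof of Theorem 4.3

Neither $\pi_t$ nor the adversary's current choice depends on the fresh signs used for $b_t$. Hence, $\mathbb E[b_ty_t]=\mathbb E[\beta_t(y_{<t})y_t]$. Lemmas 3.2 and 4.1 give the regret bound and, for either signal,
$$\mathbb E\,\Phi(y)\le\mathrm{Rad}(\Phi)+\Gamma.\tag{5}$$

Part 1 now follows from Lemma 4.2.

For Part 2, we have $\Phi(\mathbb Ev)=\Phi(\mathbb Ey)\le\mathbb E\,\Phi(y)$. For a set audit, subadditivity and homogeneity give
$$\Phi(v)\le\Phi(y)+2\,\Phi\big((v-y)/2\big).\tag{6}$$
The sequence $(v-y)/2$ is a martingale difference in $[-1,1]^T$. By Lemma 4.1, the last term has mean at most $2\,\mathrm{Rad}(\Phi)$.

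For Part 3, we sample one action from $\pi_t(\cdot\mid x)$ independently at every state. A trajectory visits each state at most once, so its law and the expected regret are unchanged. With deterministic transitions and noiseless costs, the value of the sampled policy is $g_t$. Thus, $v=y$, and Equation 5 applies. ∎

### D.4 Proof of Theorem 4.4

We use CMDPs in which the first action $a$ selects a deterministic chain of states. All $H$ steps of the episode then have the same loss $\ell_t(a)$ and cost $c_t(a)$, whatever the later actions are. Let $p_t$ be the distribution of the first action $a_t$.

**Part 1.** Action $0$ has loss $1$ and cost $-1$, so it is strictly feasible. Actions $1$ and $2$ have loss $0$. Their costs are $(\xi_t,-\xi_t)$ in the instance $\nu_0^\xi$, and $(\xi_t,\xi_t)$ in the instance $\nu_1^\xi$.

When $\xi$ is uniform, playing action $1$ or $2$ reveals a fresh fair sign in both families. Hence, $N=\sum_tp_t(0)$ has the same expectation $\bar N$ under both mixtures.

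In $\nu_0^\xi$, the even mixture of actions $1$ and $2$ is feasible and has zero loss. Thus, $\mathfrak R_T=HN$, and some $\xi$ gives expected regret at least $H\bar N$.

In $\nu_1^\xi$, we have $v_t\ge\xi_t-2p_t(0)$. Equation 1 then gives
$$\Phi(\mathbb E[v\mid\xi])\ge\Phi(\xi)-2\,\mathbb E[N\mid\xi].$$
The right side has mean $\mathrm{Rad}(\Phi)-2\bar N$, so some $\xi$ attains at least this value. We choose $\xi$ separately for the two families and add the bounds. The version with $\mathbb E\,\Phi(v)$ follows from Jensen's inequality.

**Part 2.** For $\theta\in[K]$, let $\sigma_\theta(a)=1-2\cdot\mathbf 1\{a=\theta\}$. The instance $(\theta,\xi)$ has costs $c_t(a)=\xi_t\sigma_\theta(a)$. Any policy with $p(\theta)=1/2$ is feasible.

We couple the $K$ mixtures as follows. We run the learner once, showing it independent fair signs $y_t$ as its costs, and we define $\xi^\theta_t=y_t\sigma_\theta(a_t)$. Given the learner's randomness, including that used to draw its actions, the map $y\mapsto\xi^\theta$ is a bijection. Thus, $\xi^\theta$ is uniform and independent of that randomness, and the run is a valid run on $(\theta,\xi^\theta)$.

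The values in this instance are $v^\theta_t=y_t\sigma_\theta(a_t)(1-2p_t(\theta))$. Their average over $\theta$ is $\alpha_ty_t$, where
$$\alpha_t=1-\frac4K+\frac{4p_t(a_t)}K,\qquad \mathbb E[\alpha_t\mid\text{past},p_t]=1-\frac4K+\frac{4\|p_t\|_2^2}K\ge\alpha:=\Big(1-\frac2K\Big)^2.$$
By convexity, $\max_\theta\mathbb E\,\Phi(v^\theta)\ge\mathbb E\,\Phi(\alpha_1y_1,\dots,\alpha_Ty_T)$.

For any convex $h$, the function $s\mapsto\frac12(h(s)+h(-s))$ is convex and is non-decreasing for $s\ge0$. Since $y_t$ is independent of $\alpha_t$ and of the past, Jensen's inequality gives $\mathbb E[h(\alpha_ty_t)\mid\text{past}]\ge\mathbb E\,h(\alpha\xi_t)$. We may therefore replace $\alpha_ty_t$ by an independent $\alpha\xi_t$, for $t=T,\dots,1$ in turn, without increasing the expectation. Fixing the worst $\theta$ and the worst sign sequence completes the proof. ∎

## E Omitted Details for the Adaptive Regime

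### E.1 Proof of Theorem 5.1

**The minimax gate.** The set $\mathcal L$ of forecast laws is defined by the conditions $\mathbb E[(y_t-\mu_t)h(\mu_{\le t},y_{<t})]=0$ for all $t$ and all continuous $h$. It is therefore convex and weakly compact. The fair laws form a closed subset, so the maximum defining $\mathrm{Ins}(\Phi)$ is attained.

The gates of the form $b_t:\{\pm1\}^{t-1}\to[0,1]$ form a finite-dimensional cube. The payoff below is continuous and affine in each argument, so the minimax theorem (Sion, 1958) gives
$$\min_b\max_{\mathcal L}\mathbb E\Big[\Phi(\mu)-\sum_tb_t(y_{<t})y_t\Big]=\max_{\mathcal L}\mathbb E\Big[\Phi(\mu)-\sum_t[m_t]^+\Big],\tag{7}$$
where $m_t=\mathbb E[y_t\mid y_{<t}]=\mathbb E[\mu_t\mid y_{<t}]$.

**Making a law fair.** We fix a law in $\mathcal L$. Using independent auxiliary randomness, we set $y'_t=-\operatorname{sign}(m_t)$ with probability $|m_t|/(1+|m_t|)$, and $y'_t=y_t$ otherwise.

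Given $y_{<t}$ and the earlier auxiliary variables, $y'_t$ has mean zero. Hence, $y'$ is uniform. If we also condition on $\mu_{\le t}$, its mean is
$$\mu'_t=\frac{\mu_t-m_t}{1+|m_t|}.$$
By the tower property, $(\mu',y')$ has a fair forecast law.

If $m_t\le0$, then $\mu_t-\mu'_t=|m_t|(\mu_t-1)/(1+|m_t|)\le0$. If $m_t>0$, then $\mu_t-\mu'_t=m_t(1+\mu_t)/(1+m_t)\ge0$, and its mean given $y_{<t}$ is $m_t$. Thus, $\mathbb E[\mu_t-\mu'_t]^+=\mathbb E[m_t]^+$. Equation 1 yields
$$\mathbb E\,\Phi(\mu)-\sum_t\mathbb E[m_t]^+\le\mathbb E\,\Phi(\mu')\le\mathrm{Ins}(\Phi).$$

We run THAW with a gate that attains the minimum in Equation 7. On any instance, $(v,y)$ has a forecast law, because $\mathbb E[y_t\mid\mathcal F_t]=v_t$. By Lemma 3.2,
$$\mathbb E\,\Phi(v)\le\mathrm{Ins}(\Phi)+\mathbb E\sum_tb_ty_t\le\mathrm{Ins}(\Phi)+\Gamma.$$

**The lower bound.** We use the chains of Appendix D.4. Action $0$ has loss $1$ and cost $-1$. Action $1$ has loss $0$ and a random cost $y_t\in\{\pm1\}$.

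In $\nu_0$, these signs are i.i.d. with mean zero. In $\nu_1$, the adversary follows an optimal fair law. It draws $\mu_t$ conditionally on $(\mu_{<t},y_{<t})$ and chooses the cost distribution with mean $\mu_t$.

In both instances, $y$ is uniform and independent of the learner's randomness. Hence, $N=\sum_tp_t(0)$ has the same law. In $\nu_0$, action $1$ is feasible, so $\mathfrak R_T=HN$. In $\nu_1$, we have $v_t\ge\mu_t-2p_t(0)$, so $\Phi(v)\ge\Phi(\mu)-2N$. Taking expectations completes the proof. ∎

### E.2 Overflow Identities

**Lemma E.1.** *The overflow has the following properties.*

1. *$\mathrm{Ov}_Q(u)=\max\sum_j\big(\sum_{t\in J_j}u_t-Q\big)$, where the maximum is over all collections of disjoint intervals $J_j$, including the empty collection. Hence, $\mathrm{Ov}_Q$ is a convex audit, $\mathrm{Ov}_{\lambda Q}(\lambda u)=\lambda\,\mathrm{Ov}_Q(u)$ for $\lambda>0$, and*
$$\mathrm{Ov}_{Q+Q'}(u+u')\le\mathrm{Ov}_Q(u)+\mathrm{Ov}_{Q'}(u').$$
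2. *For $Q>0$ and a bounded martingale-difference sequence $u$, we have $\mathbb E\,\mathrm{Ov}_Q(u)\le\sum_t\mathbb Eu_t^2/(2Q)$.*
3. *For an integer $Q\ge0$ and $y\in\{\pm1\}^T$, the gate of Equation 3 satisfies*
$$\mathrm{Ov}_Q(y)+\frac{z_T(z_T+1)}{2(Q+1)}=\frac T{2(Q+1)}+\sum_tb^Q_ty_t.$$
*In particular, $\frac T{2(Q+1)}-\frac Q2\le\mathrm{Rad}(\mathrm{Ov}_Q)\le\frac T{2(Q+1)}$.*

*Proof.* We write $u_t=z_t-z_{t-1}+o_t-e_t$, where $o_t=[z_{t-1}+u_t-Q]^+$ and $e_t=[-z_{t-1}-u_t]^+$.

For Part 1, every interval $J$ has $\sum_Ju_t\le Q+\sum_Jo_t$, so the maximum is at most $\mathrm{Ov}_Q(u)$. For the converse, we delete the times with $e_t>0$, at which no overflow occurs. Each remaining maximal interval starts from an empty queue. We discard those without overflow and cut the others at their last overflow, where $z_t=Q$. Each resulting interval has $\sum_Ju_t=Q+\sum_Jo_t$, and together they contain all the overflow.

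For Part 2, we sum $z_t^2+2Qo_t\le(z_{t-1}+u_t)^2$ over $t$ and take expectations.

For Part 3, let $\psi(z)=z(z+1)/(2(Q+1))\in[0,Q/2]$. The quantity $o_t+\psi(z_t)-\psi(z_{t-1})$ equals $(z_{t-1}+1)/(Q+1)$ if $y_t=1$, and $-z_{t-1}/(Q+1)$ if $y_t=-1$. Both formulas remain valid at the boundaries. In either case, it equals $b^Q_ty_t+1/(2(Q+1))$, and we sum over $t$. ∎

### E.3 The Hidden Queue

We fix an integer $k\ge1$. Let $Z_0$ be uniform on $\{0,\dots,k\}$ and independent of $\xi$, and let $Z_t=\min\{k,[Z_{t-1}+\xi_t]^+\}$. We define
$$(\mu_t,y_t)=\begin{cases}(1,1)&\text{if }Z_{t-1}=0,\\(0,\xi_t)&\text{if }0<Z_{t-1}<k,\\(-1,-1)&\text{if }Z_{t-1}=k.\end{cases}$$

**Lemma E.2.** *The pair $(\mu,y)$ has a fair forecast law, and*
$$-2\xi_t=\mu_t-2(Z_t-Z_{t-1})+M_t,\tag{8}$$
*where $M_t=-|\mu_t|\xi_t$ is a martingale difference with $\mathbb EM_t^2=2/(k+1)$. For any real $Q\ge1$ and $k=\lceil Q^{2/3}\rceil$,*
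$$\mathbb E\,\mathrm{Ov}_Q(\mu)\ge(2-25Q^{-1/3})\,T/Q-6Q.$$

*Proof.* We have $\mathbb E[y_t\mid Z_0,\xi_{<t}]=\mu_t$, so the tower property gives a forecast law.

The map $(Z_{t-1},\xi_t)\mapsto(Z_t,y_t)$ sends
$$(z,1)\mapsto(z+1,1)\ \text{ for }z<k,\qquad (0,-1)\mapsto(0,1),$$
$$(z,-1)\mapsto(z-1,-1)\ \text{ for }z>0,\qquad (k,1)\mapsto(k,-1).$$
This is a bijection of $\{0,\dots,k\}\times\{\pm1\}$. By composition, $(Z_0,\xi_{\le t})\mapsto(Z_t,y_{\le t})$ is a bijection too. Thus, $y$ and every $Z_t$ are uniform, which also gives $\mathbb EM_t^2=2/(k+1)$. Equation 8 is checked directly in the three cases.

Let $n=\lceil Q/2\rceil+2k$, so that $2n\ge Q+2k+2k$. The middle term of Equation 8 sums to at most $2k$ on every interval, so it never overflows capacity $2k$. By Lemma E.1(1),
$$2\,\mathrm{Ov}_n(-\xi)=\mathrm{Ov}_{2n}(-2\xi)\le\mathrm{Ov}_Q(\mu)+\mathrm{Ov}_{2k}(M).$$
Parts 2 and 3 of that lemma now give
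$$\mathbb E\,\mathrm{Ov}_Q(\mu)\ge\frac T{n+1}-n-\frac T{2k(k+1)}.$$
The claim follows from $n+1\le\frac Q2(1+12Q^{-1/3})$, $n\le6Q$, and $k^2\ge Q^{4/3}$. ∎

### E.4 Proof of Proposition 5.2

The fair law with $\mu=y$ gives $\mathrm{Ins}(\Phi)\ge\mathrm{Rad}(\Phi)$. For any fair law, Equation 6 with $\mu$ in place of $v$, together with Lemma 4.1, gives $\mathbb E\,\Phi(\mu)\le3\,\mathrm{Rad}(\Phi)$.

For settlement every $n$ episodes, $\Phi(u)=\sum_J[\sum_{t\in J}u_t]^+$, where $J$ ranges over the periods. Summing Equation 8 over one period yields
$$\mathbb E\Big[\sum_{t\in J}\mu_t\Big]^+\ge2\,\mathbb E\Big[\sum_{t\in J}\xi_t\Big]^+-2k-\sqrt{\frac{2n}{k+1}}.$$
The first term on the right is of order $\sqrt n$. With $k=\lceil n^{1/3}\rceil$, the other two are $\mathcal O(n^{1/3})$. ∎

### E.5 Proof of Theorem 5.3

Exponential weights over $n$ experts with gains in $[-1,1]$ has regret at most $\sqrt{2T\log n}$ on every sequence (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). With Lemmas 3.2 and E.1(3), this gives, for every integer $0\le Q\le\sqrt T$,
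$$\mathbb E\,\mathrm{Ov}_Q(y)\le\frac T{2(Q+1)}+\Gamma+\sqrt{2T\log(1+\sqrt T)}.\tag{9}$$
The oblivious upper bound follows from Lemma 4.2.

On an adaptive instance, Lemma E.1(1) gives
$$\mathrm{Ov}_Q(v)\le\mathrm{Ov}_{\lfloor Q/2\rfloor}(y)+\mathrm{Ov}_{\lceil Q/2\rceil}(v-y).$$
By Equation 9, the first term has mean at most $T/Q+\widetilde{\mathcal O}(\sqrt T)$. Since $\mathbb E[(v_t-y_t)^2\mid\mathcal F_t]=1-v_t^2\le1$, Lemma E.1(2) bounds the mean of the second by $T/Q$.

The oblivious lower bound combines Theorem 4.4(1) with Lemma E.1(3). The adaptive lower bound combines Theorem 5.1 with Lemma E.2. ∎

**Remark E.3** (Noiseless Costs)**.** Let $H\ge2$. We modify the instances of Appendix E.1 so that the first step has zero cost and action $1$ leads to one of two equally likely chains. If $\mu_t=\pm1$, both chains cost $\mu_t$ per step. If $\mu_t=0$, they cost $+1$ and $-1$, in a fresh uniformly random order.

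The sign $y_t$ is the cost of the visited chain, and the adversary simulates a visit when action $0$ is played. In $\nu_1$, it updates the hidden queue with $\xi_t=y_t$ if $\mu_t=0$, and with a private fair sign otherwise. In $\nu_0$, it keeps $\mu_t\equiv0$, which is a mixture of noiseless oblivious instances.

The chain labels are independent of $(\mu,y)$, so the learner's view again has the same law in both cases. With $\lambda=1-1/H$, we have $v_t\ge\lambda\mu_t-2p_t(0)$ and $\mathrm{Ov}_Q(\lambda\mu)=\lambda\,\mathrm{Ov}_{Q/\lambda}(\mu)$. Applying Lemma E.2 at capacity $Q/\lambda$ gives a lower bound with leading term $2\lambda^2T/Q$.
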